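# Reweight or Deconvolve? Minimax Validation for Worst-Group Accuracy under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for robustness to spurious correlations produce several classifiers and must choose among them, often without group annotations. A recent guarantee for this choice assumes Gaussian features and contains bias terms that need not vanish. We propose cross-relation validation (CRV), which compares the score distributions of the two classes to cancel their shared noise. In the additive feature model with a completely arbitrary noise law, CRV matches the best worst-group accuracy among any $K$ linear heads in dimension $d$, up to order

$$n^{-1/10}+\big(\min\{d,\log K\}/n\big)^{1/6},$$

from order $n$ task-labeled examples. We assume no density, moments, symmetry, or separation between groups. A matching lower bound shows that this rate is minimax optimal. For a fixed model with a nonzero context signal and bounded marginal noise densities, the rate improves to $\sqrt{d/n}$.

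## 1 Introduction

A classifier that relies on context can be accurate on average and still fail on rare combinations of label and context. Worst-group accuracy (WGA) exposes these failures (Sagawa et al., 2020), but measuring it directly requires group annotations. Several methods therefore select models using proxies built from task labels (Tsirigotis et al., 2023; Pezeshki et al., 2024; Wang et al., 2026).

Our starting point is the analysis of one such method, GEAR (Anonymous, 2027). It chooses among suppression and relearning candidates using a reweighted validation error. In an additive Gaussian model, Theorem 4.2 of that paper bounds the WGA gap between the best linear head and the selected one by

$$C_{\rm model}\sqrt{\varepsilon_{\rm fit}+\varepsilon_{\rm ref}+\varepsilon_{\rm val}}.\tag{1}$$

The three terms measure fitting error, bias from context imbalance and a reference classifier, and sampling error. More validation data need not reduce the first two. The sufficient conditions given for them to vanish include an exact moment identity and, when reweighting is active, a reference that ignores the task signal.

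Mixture modeling offers another route. Sohoni et al. (2020) obtain a $\widetilde O(n^{-1/2})$ bound on excess worst-subclass loss when the subclasses are distinct Gaussians. Rates that require no separation are known for estimating Gaussian mixtures (Wu & Yang, 2020; Doss et al., 2023), most recently with an unknown common covariance (Bui, 2026). For unknown *symmetric* noise on the line, Bordes et al. (2006), Hunter et al. (2007), and Butucea & Vandekerkhove (2014) establish identifiability and rates for mixtures with distinct centers under regularity conditions. Model selection needs a more uniform statement, because a good head nearly merges the groups within each class. To our knowledge, no earlier guarantee is uniform over both the separation and the noise law.

We obtain such a guarantee with *cross-relation validation* (CRV). The basic identity comes from blind channel identification (Xu et al., 1995): two filtered copies of one signal agree after each is passed through the other's filter. For symmetric noise, it corresponds to the symmetry criterion of Hunter et al. (2007). Our main technical contribution is a stability inequality for this identity that holds for every probability law.

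Our contributions are:

- An oracle inequality for WGA that holds for every pool of linear heads and every noise law, with no bias term (Theorem 3.2).
- A matching lower bound, which determines the minimax regret of selection up to constants (Theorem 3.3).
- A parametric rate for fixed models (Theorem 3.4). In the setting of Eq. (1), it removes both $\varepsilon_{\rm ref}$ and the square root (Corollary 3.5).

Section 2 describes CRV, Section 3 states the results, and Section 4 discusses limitations. The appendices cover computation and proofs.

## 2 CRV: Each Class Calibrates the Other

**Model and objective.** Let $Y\in\{\pm1\}$ be the task label and $E\in\{\pm1\}$ the unobserved context. The features are

$$Z=Y\mu+E\nu+\xi\in\mathbb R^d,\qquad \mathbb P(E=Y\mid Y)=p\in(1/2,1),\tag{2}$$

where $\xi$ is independent of $(Y,E)$. The vectors $\mu,\nu$ and the law of $\xi$ are unknown and unrestricted. The *Gaussian block model* of Anonymous (2027) is the special case in which $\mu,\nu\ne0$ occupy disjoint coordinate blocks and $\xi\sim\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular and block diagonal.

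Write $q=1-p$, $\rho=2p-1$, and $r(p)=\min\{p-\frac12,\,1-p\}$. Let $I\subseteq(1/2,1)$ be an interval known to contain $p$. The uninformative choice $I=(1/2,1)$ is allowed.

A linear head $f=(w,t)$ predicts $+1$ exactly when $w^\top z>t$. Its WGA is its smallest accuracy over the four values of $(Y,E)$. We observe $2n$ independent validation examples from each class and select $\widehat f$ from a pool $\mathcal F_n$. The regret is

$$\operatorname{Reg}(\widehat f)=\sup_{f\in\mathcal F_n}\operatorname{WGA}(f)-\operatorname{WGA}(\widehat f).$$

**Score distributions.** Put $a_w=w^\top(\mu+\nu)$ and $b_w=w^\top(\mu-\nu)$. Let $F_w$ be the distribution function of $w^\top\xi$, and $F_{w,\pm}$ that of $w^\top Z$ given $Y=\pm1$. Then

$$F_{w,\pm}(x)=pF_w(x\mp a_w)+qF_w(x\mp b_w),\tag{3}$$

$$\operatorname{WGA}(w,t)=\min\{1-F_w(t-a_w),\ 1-F_w(t-b_w),\ F_w(t+a_w),\ F_w(t+b_w)\}.\tag{4}$$

Substituting Eq. (3) verifies the inversion formula

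$$F_w(x)=\frac{pF_{w,+}(x+a_w)-qF_{w,-}(x-b_w)}{2p-1}.\tag{5}$$

It remains to estimate $(p,a_w,b_w)$. For trial values $(p',a',b')$, with $q'=1-p'$, define the cross-relation residual

$$D_w=\sup_x\big|p'F_{w,+}(x+a')+q'F_{w,+}(x+b')-p'F_{w,-}(x-a')-q'F_{w,-}(x-b')\big|.\tag{6}$$

It vanishes at the true values for every noise law.

### 2.1 Step 1: Find the fits compatible with the data

Split the validation set into two halves, each with $n$ examples per class, and fix $\delta\in(0,1)$. A *fit* consists of one $p'\in I$ and a pair $(a'_w,b'_w)$ for each slope $w$ in a set $\mathcal W$. CRV has two modes.

- **Fixed pool.** The pool has at most $K\ge2$ heads and is independent of the validation data. Here $\mathcal W$ is its set of slopes and the pairs are unrestricted. Set $V=\log K$ and $\varepsilon_1=\sqrt{\log(8K/\delta)/(2n)}$.
- **Arbitrary pool.** The pool may be infinite and may depend on the validation data, as GEAR's does. Here $\mathcal W=\mathbb R^d$, and $a'_w,b'_w$ must be linear in $w$. Set $V=d$ and $\varepsilon_1=C_0\sqrt{(d+\log(2/\delta))/n}$, for a sufficiently large absolute constant $C_0$.

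Let $\widehat F_{w,\pm}$ be the empirical distribution functions on the first half. Retain the fits whose empirical residual is at most $2\varepsilon_1$ for every $w\in\mathcal W$.

Whenever we *pick* a fit from a set, we take one whose $r(p')$ is at least half the supremum over that set. Any measurable choice is allowed. If the set is empty, CRV returns an arbitrary candidate.

### 2.2 Step 2: Refine the shared proportion along one slope

Pick a retained fit $(\widetilde p,\widetilde a,\widetilde b)$. Choose a slope $w_*\in\mathcal W$ maximizing

$$\widehat\lambda(w)=\sup_x\big\{\widehat F_{w,+}(x+|\widetilde a_w-\widetilde b_w|)-\widehat F_{w,+}(x)\big\},$$

which measures how visible the context is along $w$.

Set $\varepsilon_0=\sqrt{\log(8/\delta)/(2n)}$. Among the retained fits, keep those whose empirical residual at $w_*$ on the *second* half is at most $2\varepsilon_0$. Pick one of them, $(\widehat p,\widehat a,\widehat b)$. Only one slope is tested here, so this tolerance does not depend on $V$.

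### 2.3 Step 3: Select by estimated worst-group accuracy

Insert $(\widehat p,\widehat a,\widehat b)$ and $\widehat F_{w,\pm}$ into Eq. (5) and then Eq. (4), obtaining $\widehat{\operatorname{WGA}}$. Return a maximizer $\widehat f$ over $\mathcal F_n$. The maxima in Steps 2 and 3 exist because both criteria take finitely many values.

## 3 What Validation Can Guarantee without Groups

We first show why the selection rule has to change. GEAR minimizes a smooth maximum of two averages of the soft error $1/(1+e^{Yf(Z)})$, where $f(Z)$ is the head's score. One average is class-balanced. The other has additional weights in $[e^{-\kappa},1]$ supplied by a reference classifier, and is renormalized. The smooth maximum lies between the two averages.

**Proposition 3.1 (Reweighted validation can have regret near one).** *For every $\kappa\ge0$ and $\eta>0$, there are a Gaussian block model and two heads for which GEAR's criterion, with any reference, has regret at least $1-\eta$ with probability tending to one as $n\to\infty$.*

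CRV has vanishing regret for every noise law, uniformly.

**Theorem 3.2 (Worst-group accuracy of CRV).** *Assume Eq. (2) with $r(p)\ge r>0$. In either mode, with probability at least $1-\delta$,*

$$\operatorname{Reg}(\widehat f)\le C_r\left[\left(\frac{\log(2/\delta)}n\right)^{1/10}+\left(\frac{V+\log(2/\delta)}n\right)^{1/6}\right].\tag{7}$$

*The constant depends only on $r$, which CRV does not need to know. If $I=\{p\}$, the first term can be omitted.*

Both terms are necessary. Let $\mathfrak R_I(n,d,K)$ be the infimum of the numbers $\eta$ with the following property: for every fixed pool of at most $K$ linear heads on $\mathbb R^d$, some rule has $\mathbb P(\operatorname{Reg}>\eta)\le1/10$ under every model (2) with $p\in I$.

**Theorem 3.3 (Minimax regret of selection).** *Let $I\subset(1/2,1)$ be a compact interval of positive length. For all $n\ge1$, $d\ge3$, and $K\ge2$,*

$$\mathfrak R_I(n,d,K)\asymp\min\left\{1,\ n^{-1/10}+\left(\frac{\min\{d,\log K\}}n\right)^{1/6}\right\},$$

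*with constants depending only on $I$. For $I=\{p\}$, the same statement holds without $n^{-1/10}$. In that case the lower bound already holds for Gaussian block models observed in an unknown orthonormal basis.*

When $p$ is known, arbitrary noise therefore costs only a constant factor over Gaussian noise. The same is true for unknown $p$ once $\min\{d,\log K\}\ge n^{2/5}$.

The two exponents come from different cumulants. Noise can absorb the even cumulants of a context effect of size $\eta$. The effect first appears in the third cumulant, at order $\eta^3$, and this must be examined along every slope. Separating $\eta$ from $p$ requires the fifth cumulant, at order $\eta^5$, but one slope suffices because $p$ is shared. CRV attains these orders even when the noise has no moments.

For a fixed model, the same procedure converges faster. Define the concentration function

$$\omega_w(s)=\sup_x\{F_w(x+s)-F_w(x)\},\qquad s\ge0.$$

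**Theorem 3.4 (Parametric rate for fixed models).** *Assume Eq. (2) with $r(p)\ge r>0$ and $\nu\ne0$. Suppose that, for some norm $\|\cdot\|$ and some $A\ge1$,*

$$A^{-1}\min\{1,s/\|w\|\}\le\omega_w(s)\le As/\|w\|\qquad(w\ne0,\ s>0).\tag{8}$$

*Put $\gamma_\nu=\max_{\|w\|=1}w^\top\nu$. In the arbitrary-pool mode, with probability at least $1-\delta$,*

$$\operatorname{Reg}(\widehat f)\le C(r,A,\gamma_\nu)\sqrt{(d+\log(2/\delta))/n}.$$

By tightness and subadditivity, every noise law satisfies the left inequality in Eq. (8) for some $A$. The condition thus asks only that the one-dimensional marginals have uniformly bounded densities. It includes multivariate Cauchy noise.

For comparison with Eq. (1), write $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\gamma_\mu^2=\mu^\top\Sigma^{-1}\mu$, and let $\Phi$ be the standard normal distribution function. In the Gaussian block model, the best linear WGA is $\Phi(\gamma_\mu)$, attained by the slopes $c\Sigma^{-1}\mu$ with $c>0$ (Anonymous, 2027, Proposition C.1).

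**Corollary 3.5 (The Gaussian block model).** *Let $\mathcal F_n$ be any pool of nonzero slopes with threshold zero, and fix $c>0$. In the arbitrary-pool mode, with probability at least $1-\delta$,*

$$\Phi(\gamma_\mu)-\operatorname{WGA}(\widehat f)\le C\left(\inf_{w\in\mathcal F_n}\|w-c\Sigma^{-1}\mu\|_\Sigma+\sqrt{\frac{d+\log(2/\delta)}n}\right),$$

*where $C$ depends only on $p$, $c$, $\gamma_\mu$, and $\nu^\top\Sigma^{-1}\nu$.*

The infimum is one of the two nonnegative summands that make up $\varepsilon_{\rm fit}$ in Eq. (1), and it now enters linearly. The other summand and $\varepsilon_{\rm ref}$ are absent. At fixed dimension, the sampling term improves from order $n^{-1/4}$ to $n^{-1/2}$.

Finally, Theorem 3.2 needs both its dependence on $r$ and its restriction on the classifiers.

**Proposition 3.6 (Limits of uniform selection).** *Fix $n$, and let $p$ be known. In each case below there is a pool of two classifiers on $\mathbb R^2$ such that every rule has regret at least $1/4$, with probability at least $1/3$, under some model (2).*

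1. *Both classifiers are linear, and $r(p)\le1/(12n)$.*
2. *The value of $p$ is arbitrary, and one classifier may be nonlinear.*

## 4 Discussion

In the additive model, task labels suffice to select a linear head with nearly the best WGA in its pool. The source of information is that both classes share one noise law. Its shape is irrelevant to the uniform guarantee.

The results retain the binary context and the common agreement probability of Anonymous (2027). They do not cover noise that varies across groups. We have not optimized the dependence on $r$. We also do not determine the minimax rate within the Gaussian submodel when $p$ is unknown and $\min\{d,\log K\}\ll n^{2/5}$. The fixed-pool mode runs in polynomial time, but we make no such claim for the arbitrary-pool mode, and we report no experiments.

## References

Anonymous. Suppress or relearn? Feature geometry for robustness to spurious correlations. Submission to *ICLR*, 2027.

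L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. *Annals of Statistics*, 34(3), 2006.

Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, 41(1), 2014.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1), 2023.

D. R. Hunter, S. Wang, and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35(1), 2007.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

M. Pezeshki, D. Bouchacourt, M. Ibrahim, N. Ballas, P. Vincent, and D. Lopez-Paz. Discovering environments with XRM. In *ICML*, 2024.

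S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. In *ICLR*, 2020.

N. S. Sohoni, J. A. Dunnmon, G. Angus, A. Gu, and C. Ré. No subclass left behind: Fine-grained robustness in coarse-grained classification problems. In *NeurIPS*, 2020.

C. Tsirigotis, J. Monteiro, P. Rodriguez, D. Vazquez, and A. Courville. Group robust classification without any group information. In *NeurIPS*, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Q. Wang, Y. Li, D. Huang, W. Gong, and L. Yang. ProME: Prototype-margin environments with repair-aware selection for group-robust learning. arXiv:2608.13190, 2026.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43(12), 1995.

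## A Implementation Details

Fix a slope in the fixed-pool mode. The empirical function inside Eq. (6) is a step function with at most $4n$ jumps, whose locations are affine in $(a',b')$. Their order, including ties, is constant on each of the $O(n^4)$ faces of an arrangement of $O(n^2)$ lines. On a face, the residual test consists of $O(n)$ linear inequalities in $p'$. The same holds for the two tests together at $w_*$.

The feasible values of $p'$ for each slope are therefore a union of $O(n^4)$ intervals. Intersecting these sets over the $K$ slopes implements CRV in a number of arithmetic operations polynomial in $n$, $K$, and $d$.

## B Proofs of the Main Results

### B.1 Common setup and preliminary results

Let $Q$ be any probability law on $\mathbb R$, with distribution function $F$, and put $\omega(s)=\sup_x\{F(x+s)-F(x)\}$. This function is nondecreasing and subadditive, with $\omega(0)=0$ and $0<\omega(s)\le1$ for $s>0$.

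#### B.1.1 A lower bound for convolutions

We need to know that convolution with $Q$ cannot nearly annihilate a kernel unless $Q$ is spread out. The next lemma is an inequality of Landau–Kolmogorov type, proved by a Littlewood–Paley decomposition. Positivity of $Q$ handles the scales at which the kernel's Fourier transform may vanish.

Let $\Gamma\subseteq\mathbb R^\ell$ be $\mathbb R$ (for $\ell=1$) or $\mathbb R\times\mathbb Z$ (for $\ell=2$), with Lebesgue measure on $\mathbb R$ and counting measure on $\mathbb Z$. Fix $B\in\mathbb R$. For $g\in L^1(\Gamma)$, put $\Pi g=g$ if $\ell=1$, and $(\Pi g)(x)=\sum_jg(x-jB,j)$ if $\ell=2$. Define

$$N(g)=\|Q*\Pi g\|_{L^\infty(\mathbb R)},\qquad \widehat g(\zeta)=\int_\Gamma e^{i\zeta\cdot z}g(z)\,dz.$$

The map $\Pi$ preserves positivity and convolution, and is an $L^1$ contraction. Hence $N$ is subadditive and translation invariant, and

$$N(g*g')\le N(g)\|g'\|_1,\qquad |g|\le g'\ \Rightarrow\ N(g)\le N(g').$$

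**Lemma B.1 (Convolution and concentration).** *Fix an integer $k\ge0$ and $A\ge1$. Let $g\in L^1(\Gamma)$ be supported in $\{|z|\le A\}$, and let $P_j$ be the homogeneous part of degree $j$ in the Taylor series of $\widehat g$ at zero. Suppose that $\alpha_0,\dots,\alpha_k\ge0$ satisfy*

$$A^{-1}\alpha_j|\zeta|^j\le|P_j(\zeta)|\le A\alpha_j|\zeta|^j\quad(\zeta\in\mathbb R^\ell,\ j\le k),\qquad\|g\|_1\le A\max_j\alpha_j.$$

*Then $\max_j\alpha_j\,\omega(1)^{j+1}\le C(k,A)\,N(g)$. The constant does not depend on $Q$ or $B$.*

*Proof.* We may assume $\max_j\alpha_j=1$. Constants depend only on $k$ and $A$, and scales $R$ range over $1,2,4,\dots$.

For a Schwartz function $\chi$ on $\mathbb R^\ell$ whose Euclidean Fourier transform $\widehat\chi$ is supported in $\{|\zeta|\le2\}$, let $\chi_R$ be the restriction of $R^{-\ell}\chi(\cdot/R)$ to $\Gamma$. Its transform on $\Gamma$ is $\widehat\chi(R\zeta)$. For $\ell=2$, this holds on the fundamental domain $|\zeta_2|\le\pi$ by Poisson summation, since $2<\pi$. Integration by parts gives $|\chi(z)|\lesssim\|\widehat\chi\|_{C^4}(1+|z|)^{-4}$, so

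$$\|\chi_R\|_{L^1(\Gamma)}\lesssim\|\widehat\chi\|_{C^4}.\tag{9}$$

**Step 1: compare neighboring scales.** Fix such a function $\phi$ with $\widehat\phi=1$ on the unit ball. Set

$$M(R)=N(\phi_R),\qquad\Lambda(R)=N(R^{-\ell}\mathbf 1_{[-R,R]^\ell}).$$

Directly from the definitions, $\omega(1)\le\Lambda(1)$, $\Lambda(R)\le3/R$, and $\Lambda(R)\le4\Lambda(2R)$.

Covering $\Gamma$ by translates of $[-R,R]^\ell$ and using the decay of $\phi$ gives $M(R)\lesssim\Lambda(R)$. For the converse, take a Schwartz function $\psi\ge0$ that is positive on $[-1,1]^\ell$ and has transform supported in the unit ball. The square of the inverse transform of a narrow, even, nonnegative bump will do. Since $\psi_R=\psi_R*\phi_R$, we have $\Lambda(R)\lesssim N(\psi_R)\lesssim M(R)$. Therefore

$$\omega(1)\lesssim M(1),\qquad M(R)\lesssim1/R,\qquad M(R)\lesssim M(2R).\tag{10}$$

**Step 2: invert the kernel at all but boundedly many scales.** Put $S(R)=\max_j\alpha_jR^{-j}\ge R^{-k}$. For a large constant $T$, call $R$ *regular with index $j$* if $R\ge T$ and $\alpha_jR^{-j}\ge T\alpha_iR^{-i}$ for all $i\ne j$. Two nonzero terms of different degrees are within a factor $T$ at no more than $2\log_2T+1$ scales. The number of irregular scales is thus bounded in terms of $k$ and $T$.

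On $|\zeta|\le2$, the support and $L^1$ bounds give

$$\widehat g(\zeta/R)=\sum_{j\le k}R^{-j}P_j(\zeta)+O(R^{-k-1})$$

in the $C^4$ norm. The remainder is $O(S(R)/R)$, and the whole function has $C^4$ norm $O(S(R))$. Fix $T$ large enough. At every regular scale, the dominant term then gives $|\widehat g(\zeta/R)|\gtrsim S(R)$ on $1/2\le|\zeta|\le2$. If the index is zero, this holds on all of $|\zeta|\le2$.

At a regular scale, define $\widehat\chi(\zeta)=\{\widehat\phi(\zeta)-\widehat\phi(2\zeta)\}/\widehat g(\zeta/R)$ on that annulus and zero elsewhere. Then $\|\widehat\chi\|_{C^4}\lesssim1/S(R)$ and $\phi_R-\phi_{2R}=g*\chi_R$. Equation (9) yields

$$M(R)\le M(2R)+CN(g)/S(R).\tag{11}$$

If the index is zero, using the numerator $\widehat\phi$ instead gives

$$M(R)\le CN(g)/S(R).\tag{12}$$

**Step 3: sum over scales.** Fix a real number $R_1\ge1$. Let $R_*$ be the first scale that is at least $R_1$ or is regular with index zero. By Eqs. (10) and (12), $M(R_*)\lesssim1/R_1+N(g)/S(R_1)$.

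Pass from scale $1$ to $R_*$ using Eq. (11) at regular scales and the last bound in Eq. (10) at irregular ones. The irregular scales contribute a bounded factor in total. At a regular $R<R_*$, we have $S(R)=\max_{j\ge1}\alpha_jR^{-j}$, and this maximum at least halves when $R$ doubles. The sum of $1/S(R)$ over these scales is therefore at most $2/S(R_1)$. Hence

$$\omega(1)\le C\{1/R_1+N(g)/S(R_1)\},$$

with $C\ge1$ independent of $R_1$. Take $R_1=2C/\omega(1)$, and use $S(R_1)\ge(2C)^{-k}\max_j\alpha_j\omega(1)^j$. ∎

#### B.1.2 Stability of the cross-relation

Fix a slope and drop its subscript. Let $(p,a,b)$ be the true values and $(p',a',b')$ trial values, with residual $D$ from Eq. (6). Put

$$\Delta=p-p',\quad s=a-b,\quad s'=a'-b',\quad h=\max\{|a-a'|,|b-b'|\},\quad L=\max\{h,|s|,|s'|\}.$$

**Proposition B.2 (Stability for every noise law).** *Suppose $r(p),r(p')\ge r/2$. With constants depending only on $r$,*

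$$(h/L+|\Delta|)\,\omega(L)^5\lesssim D\qquad\text{if }L>0,\tag{13}$$

$$\omega(L)\lesssim\min\{\omega(|s|),\omega(|s'|)\}+D^{1/3},\tag{14}$$

$$\omega(h)\lesssim D^{1/3}+|\Delta|\,\omega(|s|).\tag{15}$$

*Proof.* The case $L=0$ is trivial. Rescale so that $L=1$, and write $\lambda=\omega(1)$.

**Step 1: express the residual as a convolution.** Let $X$ equal $a$ or $b$ with probabilities $p$ and $q$. Define $X'$ independently from the trial values, and set $W=X-X'$, so that $|W|\le2$. For real $z$, let $\beta_z=\mathbf 1_{[-z,\infty)}-\mathbf 1_{[z,\infty)}$. Then $(Q*\beta_z)(x)=F(x+z)-F(x-z)$ and $\widehat\beta_z(\zeta)=2\sin(z\zeta)/\zeta$. By Eq. (3),

$$D=\sup_x|(Q*H)(x)|,\qquad H=\mathbb E\beta_W.$$

Put $u=a-a'$, $v=b-b'$, $\sigma=(u+v)/2$, and $B=(s+s')/2$. The variable $W$ takes the values $u,v,\sigma+B,\sigma-B$ with probabilities $pp',qq',pq',qp'$, and $\sigma+B=a-b'$. We have $pq'=qp'+\Delta$ and $\beta_{\sigma+B}+\beta_{\sigma-B}=\beta_\sigma(\cdot-B)+\beta_\sigma(\cdot+B)$. Therefore

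$$H=H_0+\Delta\beta_{a-b'},\qquad H_0=pp'\beta_u+qq'\beta_v+qp'\{\beta_\sigma(\cdot-B)+\beta_\sigma(\cdot+B)\}.\tag{16}$$

In particular, $\|H\|_1\lesssim h+|\Delta|$. Integrating Eq. (16) gives

$$\mathbb EW=\vartheta+\Delta(a-b'),\qquad\vartheta=p'u+qv.\tag{17}$$

**Step 2: control the parameters by odd moments.** This step is a quantitative form of the two-component identifiability of Bordes et al. (2006) and Hunter et al. (2007). Set $m_1=|\mathbb EW|$, $m_3=m_1+|\mathbb EW^3|$, and $m_5=m_3+|\mathbb EW^5|$. We claim

$$h\lesssim m_3+|\Delta|,\qquad h+|\Delta|\lesssim m_5,\qquad1\lesssim m_3+\min\{|s|,|s'|\}.\tag{18}$$

If $|s|,|s'|\le1/4$, then $h=1$. One value of $W$ has modulus one and all values lie within $1/2$ of it. Thus $m_1\ge1/2$, and the claim holds.

Otherwise, put $\tau=(\rho pq)^{1/3}s$ and define $\tau'$ likewise, so that $1\lesssim\max\{|\tau|,|\tau'|\}\le1$. The third and fifth cumulants of $X$ are $-\tau^3$ and $-\Psi(p)\tau^5$, where

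$$\Psi(p)=\frac{1-12pq}{(\rho pq)^{2/3}},\qquad\frac{d\Psi}{dp}=\frac23(\rho pq)^{-5/3}\ge\frac23.$$

Each odd cumulant of $W$ is the difference of those of $X$ and $X'$. It is also a polynomial in the moments of $W$ in which every monomial contains an odd moment. Since $|W|\le2$,

$$|\tau^3-\tau'^3|\lesssim m_3,\qquad|\Psi(p)\tau^5-\Psi(p')\tau'^5|\lesssim m_5.$$

Because $\tau^2+\tau\tau'+\tau'^2\gtrsim1$, the first bound gives $|\tau-\tau'|\lesssim m_3$. This proves the last claim in Eq. (18), and also $|s-s'|\lesssim m_3+|\Delta|$. The identities $\mathbb EW=v+ps-p's'$ and $u=v+s-s'$ now give the first claim. The fifth-cumulant bound then yields $|\Psi(p)-\Psi(p')|\lesssim m_5$. Hence $|\Delta|\lesssim m_5$, which gives the second claim.

**Step 3: apply the lemma at scale $L$.** We have $\widehat H(\zeta)=2\mathbb E\sin(\zeta W)/\zeta$ and $\|H\|_1\lesssim m_5$. Apply Lemma B.1 on $\mathbb R$ with $k=4$ and

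$$(\alpha_0,\dots,\alpha_4)=(|\mathbb EW|,0,|\mathbb EW^3|,0,|\mathbb EW^5|).$$

Since $\lambda\le1$, it gives

$$m_1\lambda+m_3\lambda^3+m_5\lambda^5\lesssim D.\tag{19}$$

With Eq. (18), this proves Eq. (13). For Eq. (14), the last claim in Eq. (18) leaves two cases. If $m_3\gtrsim1$, then $\lambda\lesssim D^{1/3}$. If $\min\{|s|,|s'|\}\gtrsim1$, then subadditivity gives $\lambda\lesssim\omega(\min\{|s|,|s'|\})$.

**Step 4: apply the lemma at scale $h$.** The noise may have atoms or other structure far below scale $L$, so $\omega(h)$ needs a separate argument. We show

$$\omega(h)\lesssim D^{1/3}+(h+|\Delta|)\lambda.\tag{20}$$

Since $\omega(h)\le\lambda$, we may assume $0<h\le c_1$ and $|\Delta|\le c_1$, for a constant $c_1\le1/2$ chosen below. Then $\max\{|s|,|s'|\}=1$, so $a-b'=s+v=s'+u$ has modulus in $[1/2,2]$. Equations (17) and (19) give $|\Delta|\lambda\lesssim D+|\vartheta|\lambda$. By Eq. (16),

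$$\|Q*H_0\|_\infty\le D+|\Delta|\,\omega(4)\lesssim D+|\vartheta|\lambda.\tag{21}$$

Use bars for division by $h$. The shift $\bar B$ can be arbitrarily large, so we represent it by a second, discrete coordinate. On $\mathbb R\times\mathbb Z$, define

$$g(\cdot,0)=pp'\beta_{\bar u}+qq'\beta_{\bar v},\qquad g(\cdot,\pm1)=qp'\beta_{\bar\sigma},$$

and $g=0$ elsewhere. Its support and $L^1$ norm are bounded by absolute constants. Take the shift $\bar B$ in the definition of $\Pi$, and divide the noise by $h$. Then $N(g)=\|Q*H_0\|_\infty$, and the rescaled noise has concentration $\omega(h)$ at length one. Moreover,

$$\widehat g(\zeta)=\frac2{\zeta_1}\big\{pp'\sin(\bar u\zeta_1)+qq'\sin(\bar v\zeta_1)+2qp'\sin(\bar\sigma\zeta_1)\cos\zeta_2\big\}.$$

Thus $P_0=2\bar\vartheta$, $P_1=0$, and

$$P_2(\zeta)=-\tfrac13(pp'\bar u^3+qq'\bar v^3+2qp'\bar\sigma^3)\zeta_1^2-2qp'\bar\sigma\zeta_2^2.$$

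When $\Delta=\bar\vartheta=0$, the constraint $\max\{|\bar u|,|\bar v|\}=1$ forces $(\bar u,\bar v,\bar\sigma)=\pm(-q/p,\ 1,\ \rho/(2p))$. Using $4pq+\rho^2=1$, we obtain

$$P_2(\zeta)=\mp q\rho\left(\frac{\zeta_1^2}{12p^2}+\zeta_2^2\right),$$

which is a definite form. The parameters $(p,p',\bar u,\bar v)$ range over a compact set. We can therefore choose $c_1$, depending only on $r$, so that $|P_2(\zeta)|\asymp|\zeta|^2$ whenever $|\Delta|,|\bar\vartheta|\le c_1$.

If $|\bar\vartheta|\le c_1$, apply Lemma B.1 with $k=2$ and $\alpha=(|\bar\vartheta|,0,1)$. If $|\bar\vartheta|>c_1$, apply it with $k=0$ and $\alpha_0=|\bar\vartheta|$, and use $\omega(h)^3\le|\bar\vartheta|\omega(h)/c_1$. In both cases Eq. (21) gives

$$|\bar\vartheta|\,\omega(h)+\omega(h)^3\le C\big(D+|\bar\vartheta|\,h\lambda\big).$$

Hence either $\omega(h)\le Ch\lambda$ or $\omega(h)^3\le CD$. This proves Eq. (20).

Finally, Eq. (18) gives $h\lambda\lesssim m_3\lambda+|\Delta|\lambda$. Since $m_3\lesssim1$, Eq. (19) gives $m_3\lambda\lesssim(m_3\lambda^3)^{1/3}\lesssim D^{1/3}$. Equation (14) gives $|\Delta|\lambda\lesssim|\Delta|\omega(|s|)+D^{1/3}$. Substituting these bounds in Eq. (20) proves Eq. (15). ∎

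### B.2 Proof of Proposition 3.1: Reweighted validation can have regret near one

Take $\mu=(m,0)$, $\nu=(0,m)$, standard Gaussian noise, and $q=e^{-\kappa}/8$. The candidate scores are $f_1(z)=z_1/m^2$ and $f_2(z)=z_2$. Their WGAs are $\Phi(m)$ and $\Phi(-m)$.

As $m\to\infty$, the soft error of $f_1$ tends to $1/2$ in $L^1$, and the mean soft error of $f_2$ tends to $q$. Reference weighting multiplies the average of a nonnegative quantity by at most $e^\kappa$. Fix $m$ large. By the law of large numbers, with probability tending to one, both validation averages exceed $1/4$ for $f_1$ and both are below $1/4$ for $f_2$. GEAR then selects $f_2$, with regret $\Phi(m)-\Phi(-m)\ge1-\eta$. ∎

### B.3 Proof of Theorem 3.2: Worst-group accuracy of CRV

We may assume $\varepsilon_0,\varepsilon_1\le1$, since otherwise the bound is trivial.

**Step 1: control the sampling error.** We use two standard facts. An empirical distribution function from $n$ observations has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Massart, 1990). The expected uniform error of empirical probabilities over a class of VC dimension $v$ is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23).

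For a fixed pool, combine the first fact with a union bound. For an arbitrary pool, combine the second, applied to halfspaces, with the bounded-differences inequality. In either mode, with probability at least $1-\delta/2$,

$$\sup_{w\in\mathcal W}\|\widehat F_{w,\pm}-F_{w,\pm}\|_\infty\le\varepsilon_1.$$

The slope $w_*$ depends only on the first half. Conditionally on that half, both second-half distribution functions at $w_*$ have error at most $\varepsilon_0$ with probability at least $1-\delta/2$. We work on the intersection of these events.

Empirical and population residuals then differ by at most $2\varepsilon_1$ in the first test and $2\varepsilon_0$ in the second. The true parameters pass both tests, so $r(\widetilde p),r(\widehat p)\ge r/2$. Both picked fits have $D_w\le4\varepsilon_1$ for all $w\in\mathcal W$, and the final fit has $D_{w_*}\le4\varepsilon_0$.

**Step 2: transfer information from $w_*$ to every slope.** Put $\lambda(w)=\omega_w(|a_w-b_w|)$ and $\widetilde\lambda(w)=\omega_w(|\widetilde a_w-\widetilde b_w|)$. Equation (3) gives

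$$\tfrac12\widetilde\lambda(w)-2\varepsilon_1\le\widehat\lambda(w)\le\widetilde\lambda(w)+2\varepsilon_1.$$

By Eq. (14), $\lambda(w)\lesssim\widetilde\lambda(w)+\varepsilon_1^{1/3}$ and $\widetilde\lambda(w)\lesssim\lambda(w)+\varepsilon_1^{1/3}$. Since $w_*$ maximizes $\widehat\lambda$, it follows that $\lambda(w)\lesssim\lambda(w_*)+\varepsilon_1^{1/3}$ for every $w\in\mathcal W$.

Let $\Delta=p-\widehat p$. Equation (13) at $w_*$ gives $(|\Delta|\lambda(w_*))^5\le|\Delta|\lambda(w_*)^5\lesssim\varepsilon_0$. Write $h_w=\max\{|a_w-\widehat a_w|,|b_w-\widehat b_w|\}$. Combining these bounds with Eq. (15),

$$|\Delta|\lambda(w)+\omega_w(h_w)\lesssim\varepsilon_0^{1/5}+\varepsilon_1^{1/3}\qquad(w\in\mathcal W).\tag{22}$$

If $I=\{p\}$, then $\Delta=0$ and the term $\varepsilon_0^{1/5}$ is absent.

**Step 3: bound the error in estimated WGA.** Define $F^\sharp_{w,\pm}$ by Eq. (3), using the true $F_w$ and the final fitted parameters. Changing first the centers and then the weights gives

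$$\|F^\sharp_{w,\pm}-F_{w,\pm}\|_\infty\le\omega_w(h_w)+|\Delta|\lambda(w).$$

Equation (5) with the fitted parameters maps $F^\sharp_{w,\pm}$ exactly to $F_w$. It magnifies uniform errors by at most $1/(2\widehat p-1)\le1/r$. Using the fitted centers in Eq. (4) adds at most $\omega_w(h_w)$. Thus, for every $w\in\mathcal W$ and every $t$,

$$|\widehat{\operatorname{WGA}}(w,t)-\operatorname{WGA}(w,t)|\lesssim\varepsilon_1+\omega_w(h_w)+|\Delta|\lambda(w).\tag{23}$$

The regret is at most twice the supremum of the left side. Equations (22) and (23) prove the theorem. ∎

### B.4 Proof of Theorem 3.3: Minimax regret of selection

The upper bound is Theorem 3.2 with $\delta=1/10$, in the mode with smaller $V$. In the lower bounds, constants depend only on $I$, and $G$ denotes an independent standard normal variable. All noise laws below are symmetric. The validation sample is then equivalent to $4n$ independent copies of $YZ$.

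**Step 1: record two standard bounds.** The first is the moment-matching bound used by Wu & Yang (2020). Let $U,U'$ be fixed centered variables, each bounded or Gaussian, whose first $k$ moments agree. For small $\eta>0$,

$$\chi^2(G+\eta U\,\|\,G+\eta U')\le e^{\eta^2\mathbb EU'^2/2}\sum_{j>k}\frac{\eta^{2j}(\mathbb EU^j-\mathbb EU'^j)^2}{j!}\lesssim\eta^{2k+2}.\tag{24}$$

Indeed, by Jensen's inequality the second density is at least $e^{-\eta^2\mathbb EU'^2/2}$ times the standard normal density. Hermite expansion gives the series, and the $j$th moments are at most $C^j\sqrt{j!}$ in modulus.

For the second bound, suppose that $J\ge2$ laws of $YZ$ each have $\chi^2$ divergence at most $(\log J)/(64n)$ from a common law. Their $4n$-fold products $\mathbb P_j$ have divergence at most $J^{1/16}-1\le J/16$ from the common product $\mathbb P_*$. For disjoint decision events $A_j$, Cauchy–Schwarz gives

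$$\frac1J\sum_j\mathbb P_j(A_j)\le\frac1J\sum_j\Big\{\mathbb P_*(A_j)+\sqrt{J\,\mathbb P_*(A_j)/16}\Big\}\le\frac1J+\frac14\le\frac34.\tag{25}$$

Every rule, randomized or not, therefore misidentifies some $j$ with probability at least $1/4$.

**Step 2: hide the context direction.** We use rank-one covariance compensation, as in Bui (2026). Let $e_0,e_1$ be orthonormal. In their orthogonal complement, choose unit vectors $x_1,\dots,x_J$ with pairwise inner products at most $1/2$, where $2\le J\le K$ and $\log J\gtrsim\min\{d,\log K\}$. Random sign vectors and Hoeffding's inequality supply these for large $d$. An antipodal pair suffices for bounded $d\ge3$.

Fix $p\in I$. For small $\eta>0$, define the unit vectors

$$v_j=\rho\eta\,e_0+\sqrt{1-\rho^2\eta^2}\,\frac{e_1+x_j}{\sqrt2}.$$

Model $j$ has Gaussian noise and

$$\mu_j=e_0-\rho\eta v_j,\qquad\nu_j=\eta v_j,\qquad\Sigma_j=\mathrm{Id}-(1-\rho^2)\eta^2v_jv_j^\top.$$

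Since $\mu_j\perp v_j$, this is a Gaussian block model in any orthonormal basis having $v_j$ as its context coordinate.

Under this model, $YZ$ is $e_0+\eta(YE-\rho)v_j$ plus independent $\mathcal N(0,\Sigma_j)$ noise. Its law differs from $\mathcal N(e_0,\mathrm{Id})$ only along $v_j$. Center that coordinate and divide by $\sqrt{1-(1-\rho^2)\eta^2}$. Equation (24), with $U=YE-\rho$, $U'\sim\mathcal N(0,1-\rho^2)$, and $k=2$, bounds the divergence by $C\eta^6$.

The pool consists of the slopes $w_k=e_0+(e_1-x_k)/\sqrt2$, for $k\le J$, with threshold zero. Put

$$c_{kj}=w_k^\top v_j=\rho\eta+\tfrac12\sqrt{1-\rho^2\eta^2}\,(1-x_k^\top x_j).$$

Then $c_{jj}=\rho\eta$, while $1/5\le c_{kj}\le\sqrt2$ for $k\ne j$ and small $\eta$. Under model $j$,

$$\operatorname{WGA}(w_k,0)=\Phi\left(\frac{1-(1+\rho)\eta c_{kj}}{\sqrt{2-(1-\rho^2)\eta^2c_{kj}^2}}\right).$$

This is $\Phi(1/\sqrt2)+O(\eta^2)$ for $k=j$, and at most $\Phi(1/\sqrt2)-c\eta$ otherwise. Every wrong choice thus has regret at least a constant multiple of $\eta$. Take $\eta$ to be a small constant times $\min\{1,(\log J/n)^{1/6}\}$, and apply Eq. (25). This proves the lower bound for known $p$, and hence the same term for every $I$.

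**Step 3: hide the proportion.** Suppose $I$ has positive length. The rational function $p^2/(\rho q)$ is nonconstant, so it takes different values at some $p_0,p_1\in I$. For $i\in\{0,1\}$, put

$$s_i=(\rho_ip_iq_i)^{-1/3},\qquad U_i=s_i(\operatorname{Bernoulli}(p_i)-p_i).$$

Then $\mathbb EU_i=0$, $\mathbb EU_i^3=-1$, and $p_0s_0\ne p_1s_1$. Take $U_0$, $U_1$, and a uniform random sign $\varsigma$ to be independent.

Model $i$ has proportion $p_i$. Its first coordinate has centers $a=1+\eta q_is_i$ and $b=1-\eta p_is_i$, and noise distributed as $G+\eta\varsigma U_{1-i}$. Hence

$$YZ_1\overset d=1+G+\eta(U_i+\varsigma U_{1-i}).$$

In both models, the second coordinate is $mY$ plus independent standard normal noise, where $m=1-\eta(p_0s_0+p_1s_1)/2$. The remaining coordinates are independent standard normal noise.

The variables $U_0+\varsigma U_1$ and $U_1+\varsigma U_0$ have the same first four moments. Given $\varsigma=1$, they are equal. Given $\varsigma=-1$, they are $\pm(U_0-U_1)$, and $U_0-U_1$ has zero first and third moments. By Eq. (24), the divergence between the two models is at most $C\eta^{10}$.

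Take the pool $\{\operatorname{sign}z_1,\operatorname{sign}z_2\}$. Under model $i$, the two WGAs are $\Phi(1-\eta p_is_i)+O(\eta^2)$ and $\Phi(m)$. For small $\eta$, the models rank the heads in opposite orders, each with a gap of at least $c\eta$. Take $\eta$ to be a small constant times $n^{-1/10}$, and apply Eq. (25) with $J=2$ and model $0$ as the common law.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

### B.5 Proofs of Theorem 3.4 and Corollary 3.5: Parametric rates

Work on the event from Appendix B.3, and let constants depend on $r$, $A$, and $\gamma_\nu$. We may assume that $\varepsilon_1$ is smaller than a suitable constant.

Choose $w_0$ with $\|w_0\|=1$ and $w_0^\top\nu=\gamma_\nu$. If $\|w-w_0\|\le1/2$, then $1/2\le\|w\|\le3/2$ and $a_w-b_w=2w^\top\nu\in[\gamma_\nu,3\gamma_\nu]$. For the final fit, the length $L_w$ of Proposition B.2 therefore satisfies

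$$\gamma_\nu\le L_w\le3\gamma_\nu+2h_w.$$

Equation (8) gives $\omega_w(L_w)\gtrsim1$. By Eq. (13), $|\Delta|\lesssim\varepsilon_1$ and $h_w\lesssim\varepsilon_1(3\gamma_\nu+2h_w)$. Since $\varepsilon_1$ is small, $h_w\lesssim\varepsilon_1$ throughout this ball.

In the arbitrary-pool mode, $w\mapsto h_w$ is a seminorm. For every unit vector $w$, it follows that

$$h_w\le2(h_{w_0+w/2}+h_{w_0})\lesssim\varepsilon_1.$$

Equation (8) now gives $\omega_w(h_w)\lesssim\varepsilon_1$ for all $w$, and Eq. (23) proves Theorem 3.4.

For Gaussian noise, $\omega_w(s)=2\Phi(s/(2\|w\|_\Sigma))-1$. Thus Eq. (8) holds for the norm $\|\cdot\|_\Sigma$ with $A=3$, and $\gamma_\nu^2=\nu^\top\Sigma^{-1}\nu$. Equation (4) becomes

$$\operatorname{WGA}(w,0)=\Phi\big((w^\top\mu-|w^\top\nu|)/\|w\|_\Sigma\big).$$

This is Lipschitz in $w/\|w\|_\Sigma$, with constant $(\gamma_\mu+\gamma_\nu)/\sqrt{2\pi}$. The normalized versions of $w$ and $c\Sigma^{-1}\mu$ are at $\Sigma$-distance at most $2\|w-c\Sigma^{-1}\mu\|_\Sigma/(c\gamma_\mu)$. This bounds the gap between $\Phi(\gamma_\mu)$ and the best WGA in the pool. Adding the regret proves Corollary 3.5. ∎

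### B.6 Proof of Proposition 3.6: Limits of uniform selection

In every model below, let $Z_2=\Phi^{-1}(1/4)\,Y+G$, so that $f_2=\operatorname{sign}z_2$ has WGA $1/4$. Let $\varsigma$ be a uniform sign, let $U$ be uniform on $\{1,\dots,12n\}$, and let $T\sim\operatorname{Bernoulli}(q)$. These variables are independent of each other and of $(Y,E,G)$. Consider the following pairs of models.

| Case | $Z_1$ in model 0 | $Z_1$ in model 1 | $f_1$ predicts $+1$ when | WGA of $f_1$ in model 1 |
|---|---|---|---|---|
| $q\le1/(12n)$ | $E$ | $Y$ | $z_1>0$ | $1$ |
| $p-\frac12\le1/(12n)$ | $E$ | $\varsigma$ | $z_1>0$ | $1/2$ |
| Nonlinear | $E+4U$ | $Y+2T+4U$ | $z_1\equiv1\pmod4$ | $p$ |

In model 0, $f_1$ predicts $E$ and has WGA zero. In model 1, its WGA is at least $1/2$. The better classifier thus differs between the models, and a wrong choice costs at least $1/4$.

Given either label, the total variation distances between the two models are at most $q$, $p-\frac12$, and $q/(12n)$ in the three rows. Each is at most $1/(12n)$, so the laws of the full validation sample are within $1/3$. The two error probabilities of any rule sum to at least $2/3$, and one of them is at least $1/3$. ∎
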